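\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Weak}{\mathcal{W}}
\newcommand{\Part}{\mathcal{F}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Var}{Var}

\title{The Price of Not Knowing the Base Class\\ in Weak to Strong Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Larsen and Ritzert showed that a $\gamma$-weak learner with a base class of VC-dimension $d$ can be boosted to error $\eps$ using $O(d\gamma^{-2}/\eps)$ samples, and that some base classes require this many.
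For a given base class, a learner that knows the class needs only $\Theta(n/\eps)$ samples, where $n=O(d\gamma^{-2})$ is a margin version of the VC-dimension.
We determine how much of this saving is available to boosting algorithms, which see the class only by running the weak learner on reweighted training data.
Up to logarithmic factors in $1/\gamma$, every such algorithm needs
\[
\min\big\{\gamma^{-1/2},\ (d\gamma^{-2}/n)^{1/3}\big\}
\]
times more samples than necessary on some base class, for all $\gamma^{-2}\le d\le n\le d\gamma^{-2}$.
A matching upper bound shows that the algorithm of Larsen and Ritzert, run with bagging, never loses more.
\end{abstract}

\section{Introduction}

A boosting algorithm such as AdaBoost~\cite{FS97} builds an accurate classifier from a \emph{weak learner}, a procedure whose hypotheses beat random guessing by a small advantage $\gamma$.
Much of the appeal of boosting is that the weak learner is used as a black box.
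In particular, the boosting algorithm need not be told the \emph{base class} $\Hyp$ from which the weak hypotheses come.

Larsen and Ritzert~\cite{LR22} proved that this ignorance costs nothing in the worst case.
If $\Hyp$ has VC-dimension $d$, their algorithm reaches error $\eps$ with probability $1-\delta$ from
\begin{equation}\label{eq:LR}
O\left(\frac{d\gamma^{-2}+\ln(1/\delta)}{\eps}\right)
\end{equation}
samples.
For $2^{-d}<\gamma<1/80$ they also gave a base class for which no learner does better, even with full knowledge of the class.

Many base classes are far easier than this one.
With full knowledge of $\Hyp$, the sample complexity is
\begin{equation}\label{eq:informed}
\Theta\left(\frac{n+\ln(1/\delta)}{\eps}\right),
\end{equation}
where $n$ is the size of the largest set on which every labeling can be weakly learned from $\Hyp$ with advantage $\gamma$.
This number lies between $d$ and $O(d\gamma^{-2})$.
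Can a boosting algorithm improve \eqref{eq:LR} all the way to \eqref{eq:informed}, and thereby be optimal for every base class at once?

We show that it cannot, and we find the point at which the improvement stops.
Up to logarithmic factors in $1/\gamma$, the term $d\gamma^{-2}$ in \eqref{eq:LR} can be replaced by
\[
\min\Big\{n\gamma^{-1/2},\ \ n^{2/3}\big(d\gamma^{-2}\big)^{1/3}\Big\},
\]
and for $d\ge\gamma^{-2}$ it can be replaced by nothing smaller.
We now define the model, state the two bounds and compare them with earlier work.

\subsection{Boosting with an unknown base class}

Let $\Xs$ be a finite domain, let $c:\Xs\to\{-1,1\}$ be an unknown concept and let $\Hyp\subseteq\{-1,1\}^{\Xs}$.
Our upper bounds do not depend on $|\Xs|$.
The error of a classifier $h$ under a distribution $\Dist$ is $\Pr_{x\sim\Dist}[h(x)\ne c(x)]$.

As in~\cite{LR22}, an algorithm $\Weak$ with outputs in $\Hyp$ is a \emph{$\gamma$-weak learner} for $c$ if there are $m_0$ and $\delta_0<1$ with the following property.
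For every distribution, given $m_0$ samples from it labeled by $c$, the output of $\Weak$ has error at most $1/2-\gamma$ with probability at least $1-\delta_0$.

\begin{definition}\label{def:booster}
A \emph{booster} receives $\gamma,\eps,\delta$, a training set of i.i.d.\ samples from $\Dist$ labeled by $c$, and access to $\Weak$.
It may call $\Weak$ any number of times on sequences of training examples with their true labels, and it may evaluate the returned hypotheses on all of $\Xs$.
It has no other access to $\Hyp$.
It outputs an arbitrary classifier.
\end{definition}

There is no restriction on running time or on the way hypotheses are combined.
The definition covers AdaBoost and the optimal algorithms of~\cite{LR22,Lar23,HLM24}.

A \emph{voter} is an element $f$ of the convex hull $\Delta(\Hyp)$, and its \emph{margin} on $(x,y)$ is $yf(x)$.
By the minimax theorem, a concept with a $\gamma$-weak learner has a voter with margin at least $2\gamma$ everywhere.
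The following parameter is the $\gamma$-VC dimension of Alon, Gonen, Hazan and Moran~\cite{AGHM21}.
We index it by the margin $\theta$.

\begin{definition}
A set $P\subseteq\Xs$ is \emph{$\theta$-shattered} by $\Hyp$ if for every $\sigma\in\{-1,1\}^P$ some $f\in\Delta(\Hyp)$ has $\sigma(x)f(x)\ge\theta$ for all $x\in P$.
The size of the largest such set is $\VC_\theta(\Hyp)$.
\end{definition}

The number $n$ in \eqref{eq:informed} is $\VC_{2\gamma}(\Hyp)$.
The upper bound in \eqref{eq:informed} follows from the theory of partial concept classes~\cite{AHHM21,ACSZ23}, and the lower bound follows by restricting the domain to a shattered set.
See da Cunha, Larsen and Zou~\cite{CLZ26} for both, and for the inequality $\VC_\theta(\Hyp)=O(\VC(\Hyp)\theta^{-2})$.

The closest earlier result is also from~\cite{CLZ26}.
It concerns \textsc{BaggedAdaBoost}~\cite{Lar23}, the variant of the Larsen--Ritzert algorithm that draws its sub-samples by bagging.
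It states that there is a universal constant $\kappa\in(0,1)$ such that this booster has sample complexity
\begin{equation}\label{eq:CLZ}
O\left(\frac{\VC_{2\kappa\gamma}(\Hyp)+\ln(1/\delta)}{\eps}\right).
\end{equation}
This matches \eqref{eq:informed} up to a constant factor in the margin.
The effect of that factor on the number of samples is not determined there, and the bounds above allow anything between a constant and $\gamma^{-2}$.
Other work has simplified the optimal algorithm~\cite{Lar23,HLM24}, identified the logarithmic loss of AdaBoost~\cite{HLR23,Hog26}, and improved the exponent of $\gamma$ in the bound on $n$ for constant $d$~\cite{AGHM21}.
To our knowledge, no polynomial separation between boosters and \eqref{eq:informed} was known.

For $0<\gamma<1/2$ and integers $1\le d\le n\le d\gamma^{-2}$, define
\[
G=\min\Big\{\gamma^{-1/2},\ \big(d\gamma^{-2}/n\big)^{1/3}\Big\}
\qquad\text{and}\qquad \ell=\ln(1/\gamma).
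\]
Our upper bound says that boosting loses at most roughly a factor $G$.

\begin{theorem}\label{thm:upper}
There is a universal constant $\alpha>0$ such that, given a $\gamma$-weak learner whose base class has $\VC(\Hyp)\le d$ and $\VC_{2\gamma}(\Hyp)\le n$, the sample complexity of \textsc{BaggedAdaBoost} is at most
\[
\alpha\cdot\frac{nG\,\ell^{9}+\ln(1/\delta)}{\eps}.
\]
\end{theorem}

Our main result is that every booster does lose this factor.

\begin{theorem}\label{thm:lower}
There is a universal constant $\alpha>0$ such that the following holds.
Let $\gamma^{-2}\le d\le n\le d\gamma^{-2}$ with $G\ge\alpha\ell$, let $0<\eps\le1/8$ and $0<\delta\le1/100$, and let
\[
m\ \le\ \frac1\alpha\cdot\frac{nG/\ell+\ln(1/\delta)}{\eps}.
\]
For every booster $\Alg$ there are a finite set $\Xs$, a base class $\Hyp$, a concept $c$, a $\gamma$-weak learner for $c$ with outputs in $\Hyp$, and a distribution $\Dist$ such that:
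\begin{enumerate}
\item $\VC(\Hyp)\le d$ and $\VC_{2\gamma}(\Hyp)\le n$.
\item Given $m$ samples, $\Alg$ has error greater than $\eps$ with probability greater than $\delta$.
\end{enumerate}
\end{theorem}

The condition $G\ge\alpha\ell$ excludes only a range in which Theorem~\ref{thm:upper} already matches \eqref{eq:informed} up to logarithmic factors.
For an example, take $n=d\gamma^{-1/2}$ and ignore logarithms.
The bound \eqref{eq:LR} is $d\gamma^{-2}/\eps$, the best booster needs $d\gamma^{-1}/\eps$ samples, and a learner that knows $\Hyp$ needs $d\gamma^{-1/2}/\eps$.
In particular, \eqref{eq:CLZ} fails for every booster if $\kappa$ is set to $1$.

\subsection{Main ideas}

Both theorems rest on how fast $\VC_\theta(\Hyp)$ can drop when $\theta$ grows by a constant factor.
Theorem~\ref{thm:upper} follows by inserting the next bound into \eqref{eq:CLZ}.

\begin{theorem}\label{thm:growth}
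For every $\kappa\in(0,1)$ there is a constant $\alpha_\kappa$ such that every $\Hyp$ with $\VC(\Hyp)\le d$ and $\VC_{2\gamma}(\Hyp)\le n$ satisfies $\VC_{2\kappa\gamma}(\Hyp)\le\alpha_\kappa\, nG\,\ell^9$.
\end{theorem}

The assumption on $\VC_{2\gamma}(\Hyp)$ limits shattering around the value zero.
By mixing in one $\pm1$-valued hypothesis, it also limits shattering around any other single value.
Describing a voter to precision $O(\gamma)$ therefore costs about $n$ bits for each multiple of $\gamma$ in its range.
To shrink the range we pass to averages of $t$ sampled hypotheses, as in the classic margin bounds~\cite{SFBL98}.
The range becomes about $1/\sqrt t$, but the number of averages grows with $t$.
A lemma of Milman and Szarek~\cite{MS00} says that a polytope containing a cube cannot have both few vertices and a small cover.
The two terms in $G$ come from two choices of $t$.

For the lower bound, we divide the hypotheses into $B$ types.
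A hypothesis of type $b$ is a fixed random function $\phi_b$ with a small modification, and only the modification carries information about $c$.
The functions $\phi_b$ sum to zero.
If all types have equal weight, they cancel, and the modifications yield a voter with margin about $2\gamma$ on any chosen set and value zero elsewhere.
A weak learner can use this voter without revealing any unseen label.

With equal weights, the modifications move the value at each point within an interval of length about $2\gamma$, whereas shattering with margin $2\gamma$ needs length $4\gamma$.
A voter can lengthen some of the intervals by favoring some types, but then the functions $\phi_b$ no longer cancel.
By the Littlewood--Offord lemma, which~\cite{LR22} used for an upper bound, they push most of the long intervals away from zero.

The simplest modifications, which flip individual points, reach only about $d/\gamma$ points.
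To cover the range up to $d\gamma^{-2}$, one bit of a hypothesis must affect its point $Q$ times more strongly than a flip does.
We achieve this by leaving the point alone and flipping all other points on $Q$ lines through it in a finite plane.
Up to a function from a space of low dimension, this changes the value at the point by $2Q$.

We prove Theorem~\ref{thm:growth} in Section~\ref{sec:upper} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.
Two standard arguments are given in the supplementary material.

\section{New bounds on the $\gamma$-VC dimension}\label{sec:upper}

In this section we prove Theorem~\ref{thm:growth}.
Hidden constants may depend on $\kappa$.
Put $\theta=2\gamma$ and $\tau=\kappa\theta$, let $P$ be a $\tau$-shattered set of size $u$, and restrict all functions to $P$.

Since $u=O(d\gamma^{-2})$ and $G\geq 1$, we may assume that $\gamma$ is smaller than a constant of our choice and that $u\ge2n$.
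The same bound gives $\ln(eu/n)\le\ln(eu/d)=O(\ell)$.

Suppose that a compact convex subset of $\R^P$ contains a vector with margin at least $\beta$ for every labeling of $P$.
Its support function in each direction $v$ is then at least $\beta\|v\|_1$, so it contains the cube $[-\beta,\beta]^P$.
In particular, $\Delta(\Hyp)\supseteq[-\tau,\tau]^P$.

\paragraph{Two tools.}
A \emph{partial concept} is a map $P\to\{-1,1,\star\}$, and a \emph{completion} of it replaces each $\star$ by a sign.
A class of partial concepts shatters a set if it realizes every $\pm1$ pattern on it.
The first tool is a form of the disambiguation theorem of Alon, Hanneke, Holzman and Moran~\cite{AHHM21}, which was also used to cover real-valued classes in~\cite{AMMSW26}.
Their proof gives the form below and is repeated in the supplementary material.

\begin{lemma}[\cite{AHHM21}]\label{lem:disamb}
Let $\Part$ be a class of partial concepts on $u$ points with VC-dimension at most $v$, where $1\le v\le u$.
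There is a set of at most $\exp(2v\ln^2(eu/v))$ labelings that contains a completion of every member of $\Part$.
\end{lemma}

\begin{lemma}[{Milman and Szarek~\cite{MS00}, see \cite[Proposition 5]{AMS04}}]\label{lem:MS}
Let $D$ be the Euclidean unit ball in $\R^u$, let $\lambda\ge2$, and let $F\subseteq\lambda D$ have at most $2^k$ points.
If the convex hull $K$ of $F$ can be covered by $2^k$ translates of $D$, then for a uniform random unit vector $\xi$,
\[
\E\sup_{f\in K\cap D}\langle\xi,f\rangle=O\Big((\ln\lambda)^3\sqrt{k/u}\Big).
\]
\end{lemma}

\paragraph{Signatures of voters.}
For $0<\rho\le1$, let $[f]_\rho$ denote $f$ with its values truncated to $[-\rho,\rho]$.

\begin{lemma}\label{lem:sig}
One can assign to each $f\in\Delta(\Hyp)$ one of at most $\exp\big(O((1+\rho/\theta)\,n\ell^2)\big)$ \emph{signatures}, so that any $f,f'$ with the same signature satisfy $\|[f]_\rho-[f']_\rho\|_\infty<5\theta$.
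\end{lemma}

\begin{proof}
For $r\in[-1,1]$, let $f^r$ be the partial concept that is $1$ where $f\ge r+2\theta$, is $-1$ where $f\le r-2\theta$, and is $\star$ elsewhere.
We claim that $\{f^r:f\in\Delta(\Hyp)\}$ has VC-dimension at most $2n$.

Suppose that it shatters $A$ and that $r\ge0$.
Since $0\in\Delta(\Hyp)$, some $h\in\Hyp$ equals $-1$ on a set $A'\subseteq A$ with $|A'|\ge|A|/2$.
On $A'$, the voter $(f+rh)/(1+r)$ is at least $\theta$ where $f^r=1$ and at most $-\theta$ where $f^r=-1$.
Thus $A'$ is $\theta$-shattered and $|A|\le2n$.
For $r<0$, use $(f+|r|h)/(1+|r|)$ with an $h$ that equals $1$ on at least half of $A$.

Apply Lemma~\ref{lem:disamb} for each $r\in\theta\mathbb Z\cap[-\rho,\rho]$, and let the signature of $f$ list one completion of each $f^r$.
The number of signatures is as claimed.
If $[f]_\rho(x)-[f']_\rho(x)\ge5\theta$, then one of these $r$ satisfies
\[
f'(x)\le[f']_\rho(x)\le r-2\theta\qquad\text{and}\qquad r+2\theta\le[f]_\rho(x)\le f(x).
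\]
The completions of $f^r$ and $(f')^r$ then differ at $x$.
\end{proof}

\paragraph{Averages of few hypotheses.}
For an integer $1\le t\le2\gamma^{-2}$, put
\[
\rho=\min\Big\{1,\ \tau+\sqrt{2\ln(2/\theta^4)/t}\Big\}=O\big(\sqrt{\ell/t}\big).
\]
For this $\rho$, Lemma~\ref{lem:sig} uses at most $e^{k_t}$ signatures, where $k_t=O\big(n\ell^{5/2}/(\gamma\sqrt t)\big)$.
Let $F_t$ be the set of averages $(h_1+\dots+h_t)/t$ with $h_i\in\Hyp$ that have at most $\theta^2u$ values outside $[-\rho,\rho]$.

\begin{lemma}\label{lem:avg}
We have $u=O\big(\ell^6(k_t+\ln|F_t|)\big)$.
\end{lemma}

\begin{proof}
Let $K$ be the convex hull of $F_t$.
We show that $K$ contains a cube and has a small cover.

Fix $\sigma\in\{-1,1\}^P$, write $\tau\sigma$ as a mixture of hypotheses, and let $g$ be the average of $t$ independent draws from the mixture.
By Hoeffding's inequality, each value of $g$ leaves $[-\rho,\rho]$ with probability at most $\theta^4$.
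By Markov's inequality, $\Pr[g\notin F_t]\le\theta^2$.
Hence the vector $\E[g\mid g\in F_t]\in K$ differs from $\tau\sigma$ by at most $2\theta^2\le\tau/2$ in every coordinate.
As $\sigma$ was arbitrary, $K\supseteq[-\tau/2,\tau/2]^P$.

Every $g\in F_t$ is within Euclidean distance $\theta\sqrt u$ of $[-\rho,\rho]^P$.
By convexity the same holds for every $f\in K$, that is, $\|f-[f]_\rho\|_2\le\theta\sqrt u$.
Two members of $K$ with the same signature are therefore within distance $7\theta\sqrt u$.
So $e^{k_t}$ balls of this radius cover $K$.

Divide all vectors by $7\theta\sqrt u$ and apply Lemma~\ref{lem:MS} with $\lambda=1/(7\theta)$.
The rescaled cube has half side length $\kappa/(14\sqrt u)$ and lies in $D$.
The left-hand side in Lemma~\ref{lem:MS} is thus at least $\kappa\E\|\xi\|_1/(14\sqrt u)=\Omega(1)$, and the claim follows.
\end{proof}

\paragraph{Choosing $t$.}
First let $t=\lceil(n/(\gamma d))^{2/3}\rceil$, which is at most $2\gamma^{-2}$ because $n\le d\gamma^{-2}$.
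The Sauer--Shelah lemma gives $\ln|F_t|\le td\ln(eu/d)=O(td\ell)$.
By Lemma~\ref{lem:avg},
\[
u=O\left(\ell^9\Big(\frac{n}{\gamma\sqrt t}+td\Big)\right)=O\Big(\ell^9n^{2/3}(d\gamma^{-2})^{1/3}\Big).
\]

Next let $t=\lfloor1/(3\theta)\rfloor$.
The values of an average now lie on a grid of spacing $2/t\ge6\theta$.
A member of $F_t$ is therefore determined by its signature together with the positions and values of its at most $\theta^2u$ entries outside $[-\rho,\rho]$.
This gives $\ln|F_t|\le k_t+O(\theta^2u\ell)$, and Lemma~\ref{lem:avg} yields
\[
u=O\big(\ell^9n\gamma^{-1/2}\big)+O\big(\gamma^2\ell^7u\big).
\]
For small $\gamma$ the last term is at most $u/2$, so $u=O(\ell^9n\gamma^{-1/2})$.
The two bounds together prove Theorem~\ref{thm:growth}, and with it Theorem~\ref{thm:upper}.

\section{Lower bound}\label{sec:lower}

Theorem~\ref{thm:lower} follows from the next construction, which gives one base class for each concept.

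\begin{theorem}\label{thm:construction}
There is a universal constant $\alpha_1\ge 30$ such that the following holds.
Let $q$ be a prime and let $Q,B,w$ be positive integers with $q\ge216\,Q\ln q$, with $B\ge4q^2$ even, and with $w>B$.
There are a set $\Xs$ of size $u\ge wq^2/3$ and, for every $c:\Xs\to\{-1,1\}$, a base class $\Hyp_c$ such that:
\begin{enumerate}
\item For every $S\subseteq\Xs$, some voter $f_S\in\Delta(\Hyp_c)$ equals $(2Q/B)\,c$ on $S$ and $0$ outside $S$.
Its hypotheses and their weights are determined by $S$ and the labels of $c$ on $S$.
\item $|\Hyp_c|\le B2^w$.
\item $\VC_{\theta}(\Hyp_c)\le\alpha_1wQq\ln q$ for $\theta=3Q/(2B)$.
\end{enumerate}
\end{theorem}

We first derive Theorem~\ref{thm:lower} from this statement and then give the construction.

\paragraph{Choice of parameters.}
We take $\alpha$ large.
Since $\alpha\ell\le G\le\gamma^{-1/2}$, this also makes $\gamma$ small.
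Let $Q=\lceil1/(\gamma G^2)\rceil$, so that $Q\le2/(\gamma G^2)$.
Choose an even integer $B$ and, by Bertrand's postulate, a prime $q$ with
\[
0.9\,Q/\gamma\le B<Q/\gamma\qquad\text{and}\qquad\sqrt B/4\le q\le\sqrt B/2.
\]
Using $G^3\le d\gamma^{-2}/n$, these choices give
\[
B\le\frac{2}{\gamma^2G^2},\qquad q\le\frac1{\gamma G},\qquad\frac qQ\ge\frac G7,\qquad
\frac{n}{7d}\le\frac{1}{7\gamma^2G^3}\le Qq\le\frac{2}{\gamma^2G^3}.
\]
In particular $\ln q\le\ell$, and $G\ge\alpha\ell$ implies $q\ge216\,Q\ln q$.

Put $w=\lfloor n/(\alpha_1Qq\ell)\rfloor$.
Depending on which term defines $G$, the number $n\gamma^4G^4$ equals $n\gamma^2$ or $d\gamma^2G$, and both are at least $1$.
Hence
\[
\frac{n}{\alpha_1Qq\ell B}\ge\frac{n\gamma^4G^5}{4\alpha_1\ell}\ge\frac{G}{4\alpha_1\ell}\ge2,
\]
so $w>B$ and Theorem~\ref{thm:construction} applies.

We have $w\le7d/(\alpha_1\ell)\le d/2$, so statement~2 gives $\VC(\Hyp_c)\le w+\log_2B\le d$.
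Since $3Q/(2B)\le5\gamma/3$, statement~3 gives
\begin{equation}\label{eq:smalldim}
\VC_{2\gamma}(\Hyp_c)\le\VC_{5\gamma/3}(\Hyp_c)\le n.
\end{equation}
The size of the domain is $u\ge wq^2/3=\Omega(nq/(Q\ell))=\Omega(nG/\ell)$.

\paragraph{The weak learner.}
Define $\Weak_c$ as follows.
Suppose that its input is labeled by $c$, and let $S$ be the set of points in the input.
Among the hypotheses in $f_S$, it returns one with the largest empirical correlation with the labels, breaking ties by a fixed order on $\{-1,1\}^{\Xs}$.
On any other input it returns an empirical risk minimizer from $\Hyp_c$.

In the first case the empirical correlation is at least $2Q/B>2\gamma$.
Choose $m_0$ so large that, for every distribution on $\Xs$, the empirical distribution of $m_0$ samples is within $\ell_1$-distance $2Q/B-2\gamma$ of it with probability at least $1/2$.
On this event the true correlation is at least $2\gamma$.
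Thus $\Weak_c$ is a $\gamma$-weak learner for $c$, and $m_0$ does not depend on $c$.

\paragraph{The booster learns nothing from it.}
A booster only makes calls that are labeled by $c$.
By statement~1, the answer to such a call is a function of the call alone, and this function is the same for all $c$.
Combining the booster with this function gives an ordinary learning algorithm without an oracle.

If the second statement of Theorem~\ref{thm:lower} failed for every $c$ and $\Dist$, this algorithm would $(\eps,\delta)$-PAC learn the class of all labelings of $\Xs$ from $m$ samples.
That class has VC-dimension $u$.
For $\eps\le1/8$ and $\delta\le1/100$, learning it requires $\Omega((u+\ln(1/\delta))/\eps)$ samples~\cite{EHKV89}.
This proves Theorem~\ref{thm:lower}, and it remains to prove Theorem~\ref{thm:construction}.

\subsection{Constructing the base classes}

Fix $Q$ directions in the plane $\Fq^2$.
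By a \emph{line} we mean one of the $Qq$ affine lines with these directions.
Let $\Gamma(z)$ be the set of points other than $z$ that share a line with $z$.
The $Q$ lines through $z$ meet only in $z$, so every $a:\Fq^2\to\R$ satisfies
\begin{equation}\label{eq:lines}
\sum_{y\in\Gamma(z)}a(y)=\sum_{L\ni z}\ \sum_{y\in L}a(y)\ -\ Qa(z),
\end{equation}
where $L$ ranges over lines.
This identity expresses the classical fact that the collinearity graph of a net has eigenvalue $-Q$~\cite{Bos63}.

We reserve part of the plane for making the line sums in \eqref{eq:lines} vanish.
The proof that this is possible uses Talagrand's random splitting argument for subspaces of $L_1$~\cite{Tal90}.

\begin{lemma}\label{lem:extend}
There is a partition $\Fq^2=R\cup V$ with $|R|\ge q^2/3$ such that every $a:R\to[-1,1]$ extends to a function $\Fq^2\to[-2,2]$ that sums to zero on every line.
\end{lemma}

\begin{proof}
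Let $E_0$ be the span of the indicators of the lines and let $\Pi$ be the orthogonal projection onto $E_0$.
Since $E_0$ is translation invariant, every diagonal entry of $\Pi$ equals $\dim(E_0)/q^2\le Q/q$.
These entries are the squared norms of the rows of $\Pi$.

Let $T=\{e\in E_0:\|e\|_1\le1\}$ and let $\sigma$ be a uniform random sign vector on $\Fq^2$.
We use the contraction inequality~\cite[Theorem 4.12]{LT91}, then $\langle\sigma,e\rangle=\langle\Pi\sigma,e\rangle$, and then the usual bound on a maximum of subgaussian variables:
\[
\E\sup_{e\in T}\Big|\sum_z\sigma(z)|e(z)|\Big|
\le2\E\sup_{e\in T}|\langle\sigma,e\rangle|
\le2\E\|\Pi\sigma\|_\infty
\le2\sqrt{2\ln(2q^2)\,Q/q}\le\frac13.
\]
Fix a $\sigma$ for which the supremum is at most $1/3$, and let $R=\sigma^{-1}(1)$ and $V=\sigma^{-1}(-1)$.
For every $e\in E_0$, the sums $\sum_R|e|$ and $\sum_V|e|$ are then within a factor $2$ of each other.
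Taking $e\equiv1$ gives $|R|\ge q^2/3$.

Given $a:R\to[-1,1]$, the map $e|_V\mapsto-\sum_{z\in R}a(z)e(z)$ is a well-defined linear functional of norm at most $2$ on a subspace of $\ell_1(V)$.
By the Hahn--Banach theorem it is represented by a function $V\to[-2,2]$.
Extending $a$ by this function makes it orthogonal to $E_0$.
\end{proof}

\paragraph{Domain and types.}
The domain $\Xs=[w]\times R$ consists of $w$ copies of $R$, so $wq^2/3\le u\le wq^2$.
There are $B$ types.
An \emph{active} type $b$ has a center $z_b\in\Fq^2$ and a sign $s_b\in\{-1,1\}$.
For each sign, we create one active type for each center in $R$ and two for each center in $V$.
This uses at most $4q^2\le B$ types, and the remaining ones are \emph{idle}.

\paragraph{Backgrounds.}
Call a type $b$ \emph{fixed} at the point $x=(i,z)$ if it is active and $z\in\Gamma(z_b)$, and call it \emph{free} at $x$ otherwise.
At most $4Qq\le B/10$ types are fixed at $x$, and half of them have each sign.

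Independently for each $x$, draw $\phi(x)\in\{-1,1\}^B$ as follows.
Set $\phi_b(x)=s_b$ for the fixed types.
Give the value $1$ to a uniform random half of the free types and $-1$ to the other half.
Then
\begin{equation}\label{eq:cancel}
\sum_{b=1}^B\phi_b(x)=0\qquad\text{for all }x\in\Xs.
\end{equation}
In Section~\ref{sec:dimension} we select one outcome of $\phi$, the same for all concepts.

\paragraph{Hypotheses.}
For an active type $b$ and a set $I\subseteq[w]$, define
\[
h_{b,I}(i,z)=\phi_b(i,z)-2s_b\cdot\mathbf 1\big[i\in I\text{ and }z\in\Gamma(z_b)\big].
\]
This function is $\pm1$-valued, because $\phi_b=s_b$ wherever the indicator is $1$.
The class $\Hyp_c$ consists of
\begin{itemize}
\item $\phi_b$ for every idle type $b$,
\item $h_{b,I}$ for every $b$ with $z_b\in V$ and every $I$, and
\item $h_{b,I}$ for every $b$ with $z_b\in R$ and every $I$ such that $c(i,z_b)=s_b$ for all $i\in I$.
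\end{itemize}
Statement~2 of Theorem~\ref{thm:construction} is immediate.

\paragraph{The form of a voter.}
Write $f\in\Delta(\Hyp_c)$ as a mixture of these hypotheses.
Let $\mu_b$ be the total weight of type $b$.
For active $b$, let $\nu_{b,i}\in[0,\mu_b]$ be the total weight of the $h_{b,I}$ with $i\in I$.
Put $a_i(y)=\sum_{b:z_b=y}s_b\nu_{b,i}$ for $y\in\Fq^2$.
By \eqref{eq:lines}, every $x=(i,z)$ satisfies
\begin{equation}\label{eq:form}
f(x)=\langle\mu,\phi(x)\rangle-2\sum_{y\in\Gamma(z)}a_i(y)
=\langle\mu,\phi(x)\rangle+e(x)+2Qa_i(z),
\end{equation}
where $e(i,z)=-2\sum_{L\ni z}\sum_{y\in L}a_i(y)$.
The function $e$ lies in the span $E$ of the indicators of the sets $\{i\}\times(L\cap R)$, and $\dim E\le wQq$.

Let $b(x)$ be the type with center $z$ and sign $c(x)$.
The other type with center $z$ has $\nu_{b,i}=0$ by the definition of $\Hyp_c$.
Hence
\begin{equation}\label{eq:onesided}
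0\le c(x)\,a_i(z)\le\mu_{b(x)}.
\end{equation}

\paragraph{Proof of statement 1.}
For $z\in R$, set $a_i(z)=c(i,z)/B$ if $(i,z)\in S$ and $a_i(z)=0$ otherwise.
Use Lemma~\ref{lem:extend}, with a fixed rule for choosing the extension, to extend each $a_i$ to a function bounded by $2/B$ whose line sums are zero.
For every $y\in\Fq^2$, divide $|a_i(y)|$ equally among the types with center $y$ whose sign is that of $a_i(y)$, and give zero to the others.
This defines numbers $\nu_{b,i}\in[0,1/B]$.

Draw a uniform random type $b$.
If it is idle, output $\phi_b$.
Otherwise, put each $i$ in $I$ independently with probability $B\nu_{b,i}$ and output $h_{b,I}$.
This distribution is supported on $\Hyp_c$ and depends only on $S$ and its labels.
Let $f_S$ be its mean.
In \eqref{eq:form}, the first term vanishes by \eqref{eq:cancel}, and $e=0$.
So $f_S(i,z)=2Qa_i(z)$, as required.

\subsection{Bounding the size of shattered sets}\label{sec:dimension}

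We now prove statement~3.
For a probability vector $\mu$ on the types, call $b$ \emph{heavy} if $\mu_b\ge3/(2B)$.
For $e\in E$, define the \emph{exceptional set} $Z_\phi(\mu,e)$ to consist of the points $x=(i,z)$ for which some heavy type $b$ with center $z$ satisfies
\begin{equation}\label{eq:exceptional}
\big|\langle\mu,\phi(x)\rangle+e(x)\big|\le2Q\mu_b.
\end{equation}
This definition does not involve $c$.

\begin{lemma}\label{lem:expected}
For every fixed $\mu$ and $e$, we have $\E_\phi|Z_\phi(\mu,e)|=O(wQq)$.
\end{lemma}

\begin{proof}
We use Erd\H{o}s' form of the Littlewood--Offord lemma~\cite{Erd45}.
It implies that if $k$ numbers of absolute value at least $\beta$ are added with independent uniform signs, the sum lies in any given interval of length $\beta$ with probability at most $1/\sqrt k$.

Order the at most $2q^2$ types with center in $R$ by decreasing weight.
Consider a heavy type $b$ of rank $j\ge8Qq$ and a point $x=(i,z_b)$.
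We show that \eqref{eq:exceptional} has probability $O(Q/\sqrt j)$.

Let $J$ be the set of types of rank at most $j$ that are free at $x$.
Then $|J|\ge j-4Qq\ge j/2$.
Let $J'$ be the set of all types that are free at $x$ and have weight at most $5/(4B)$.
At most $4B/5$ types have a larger weight and at most $B/10$ are fixed, so $|J'|\ge B/10$.
Any weight in $J$ exceeds any weight in $J'$ by at least $\mu_b-5/(4B)\ge\mu_b/6$.

Generate $\phi(x)$ by taking a uniform perfect matching of the $N$ free types and giving the two members of each pair opposite random signs.
Here $4\le N\le B$.
Let $Y$ be the number of pairs that join $J$ to $J'$.
Then
\[
\E Y=\frac{|J||J'|}{N-1}\ge\frac{j}{20},
\qquad
\E[Y(Y-1)]=\frac{|J|(|J|-1)|J'|(|J'|-1)}{(N-1)(N-3)}\le\frac{N-1}{N-3}(\E Y)^2.
\]
Since $Y\le N/2$, we get $\Var Y\le\E Y+2(\E Y)^2/(N-3)\le5\E Y$.
By Chebyshev's inequality, $Y\ge j/40$ except with probability $O(1/j)$.

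Condition on such a matching and on the signs of all pairs that do not join $J$ to $J'$.
Now $\langle\mu,\phi(x)\rangle+e(x)$ is a constant plus $Y$ terms with independent uniform signs, each of absolute value at least $\mu_b/6$.
The interval $[-2Q\mu_b,2Q\mu_b]$ is a union of $24Q$ intervals of length $\mu_b/6$.
So \eqref{eq:exceptional} has conditional probability at most $24Q/\sqrt Y$, and its total probability is $O(Q/\sqrt j)$.

Each type with center in $R$ is relevant to exactly $w$ points.
Bounding the probability by $1$ for the ranks below $8Qq$, we conclude that
\[
\E_\phi|Z_\phi(\mu,e)|\le w\Big(8Qq+\sum_{j\le2q^2}O(Q/\sqrt j)\Big)=O(wQq).\qedhere
\]
\end{proof}

The pair $(\mu,e)$ has only $O(wQq)$ real parameters.
A standard symmetrization argument, given in the supplementary material, therefore makes the bound uniform.

\begin{lemma}\label{lem:uniform}
There are an outcome of $\phi$ and an integer $M\ge2wQq$ with $M=O(wQq\ln q)$ such that $|Z_\phi(\mu,e)|\le M$ for every probability vector $\mu$ and every $e\in E$.
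\end{lemma}

\paragraph{Combining the bounds.}
Fix this $\phi$ and any concept $c$.
Let $P$ be $\theta$-shattered by $\Hyp_c$ for $\theta=3Q/(2B)$.
Given a labeling $\sigma$ of $P$, take a voter $f$ with $\sigma(x)f(x)\ge\theta$ on $P$.
With $\mu$ and $e$ as in \eqref{eq:form}, define
\[
\bar f(x)=\langle\mu,\phi(x)\rangle+e(x)+Q\,c(x)\,\mu_{b(x)}.
\]
By \eqref{eq:form} and \eqref{eq:onesided}, we have $|f(x)-\bar f(x)|\le Q\mu_{b(x)}$ for all $x$.

Suppose that $x\in P$ has $\sigma(x)\bar f(x)\le0$.
Then
\[
\theta+|\bar f(x)|\le|f(x)-\bar f(x)|\le Q\mu_{b(x)}.
\]
It follows that $b(x)$ is heavy and that $|\langle\mu,\phi(x)\rangle+e(x)|\le|\bar f(x)|+Q\mu_{b(x)}\le2Q\mu_{b(x)}$.
That is, $x\in Z_\phi(\mu,e)$.
So $\sigma$ agrees with the sign of $\bar f$ on all but at most $M$ points of $P$.

The function $\bar f$ is linear in $(\mu,e)$, so it lies in a fixed vector space of dimension at most $B+wQq\le M$.
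The sets $\{x:\bar f(x)>0\}$ therefore form a class of VC-dimension at most $M$.
Let $p=|P|$ and suppose that $p\ge M$.
Each labeling of $P$ is specified by one such set and at most $M$ corrections, so the Sauer--Shelah lemma gives
\[
2^p\le\Big(\sum_{i\le M}\binom pi\Big)^2\le\exp\big(2M(1+\ln(p/M))\big).
\]
This fails for $p\ge10M$.
Hence $\VC_\theta(\Hyp_c)<10M=O(wQq\ln q)$, which completes the proof of Theorem~\ref{thm:construction}.

\section{Conclusion}

We determined, up to logarithmic factors and for $d\ge\gamma^{-2}$, the worst-case sample complexity of boosting in terms of both the VC-dimension and the $\gamma$-VC dimension of the base class.
The bound of Larsen and Ritzert can be lowered from $d\gamma^{-2}$ to $nG$ and no further, although $n$ is enough for a learner that knows the class.

The construction also shows that the $\gamma$-VC dimension can jump.
Since $f_\emptyset=0$, some $h\in\Hyp_c$ disagrees with $c$ on at least half of $\Xs$.
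The voters $(f_S+(Q/B)h)/(1+Q/B)$ shatter that half with margin greater than $\gamma/(1+\gamma)$.
So the dimension can drop by a factor $\Omega(\gamma^{-1/2}/\ell)$ when the margin roughly doubles.
By Theorem~\ref{thm:growth}, the exponent $1/2$ is the largest possible.

The restriction on calls in Definition~\ref{def:booster} is needed.
An algorithm that may invent examples can run AdaBoost$^*_\nu$~\cite{RW05} on each of the $2^u$ labelings of $\Xs$, with a large cap on the number of calls, and keep the labelings on which it reaches margin $5\gamma/3$.
The resulting list contains $c$ with high probability and has VC-dimension at most $n$ by \eqref{eq:smalldim}.
Hanneke's learner~\cite{Han16} for this list then attains \eqref{eq:informed}.
How few calls suffice for such an algorithm?

Our classes are not closed under negation, and the proof uses this, since negated hypotheses could cancel the backgrounds.
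Closure is not assumed in \eqref{eq:LR} or \eqref{eq:CLZ}, but it is assumed in~\cite{AGHM21}, and Theorem~\ref{thm:lower} makes no claim about that setting.
Finally, our two bounds differ by a factor $\ell^{10}$, and the lower bound needs $d\ge\gamma^{-2}$.
We leave open the exact logarithmic factors and the trade-off for smaller $d$.

\appendix
\section*{Supplementary material}

\section{Proofs of the two standard lemmas}

\subsection{Completing partial concepts}

\begin{proof}[Proof of Lemma~\ref{lem:disamb}, following \cite{AHHM21}]
For a class $\Part'$ of partial concepts, let $s(\Part')$ be the number of sets it shatters, where the empty set counts if $\Part'\ne\emptyset$.
Let $\Part'_{x,y}$ consist of the members with value $y$ at $x$.
A set shattered by $\Part'_{x,1}$ or $\Part'_{x,-1}$ does not contain $x$.
If it is shattered by both, then its union with $\{x\}$ is shattered by $\Part'$.
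Hence $s(\Part')\ge s(\Part'_{x,1})+s(\Part'_{x,-1})$.

To complete $p\in\Part$, start with $\Part'=\Part$ and visit the points in a fixed order.
At $x$, let $y$ be the sign that maximizes $s(\Part'_{x,y})$, with $y=1$ in case of a tie.
If $p(x)=-y$, write $-y$ and replace $\Part'$ by $\Part'_{x,-y}$.
Otherwise write $y$ and keep $\Part'$.

Each replacement at least halves $s(\Part')$, and $p$ always remains in $\Part'$.
So there are at most $\log_2s(\Part)\le k$ replacements, where $k=v\log_2(eu/v)\ge v$.
Their positions determine the completion.
If $k\le u$, there are at most $(eu/k)^k\le(eu/v)^k$ possible sets of positions.
If $k>u$, there are at most $2^u\le(eu/v)^k$.
Finally, $(eu/v)^k\le\exp(2v\ln^2(eu/v))$.
\end{proof}

\subsection{A uniform bound on the exceptional sets}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Let $k=2wQq$ and $M=\lceil\alpha_2k\ln q\rceil$ for a large universal constant $\alpha_2$.
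Suppose that every outcome of $\phi$ has a pair $(\mu,e)$ with $|Z_\phi(\mu,e)|>M$.
Let $\phi'$ be an independent copy of $\phi$.
Apply Lemma~\ref{lem:expected} and Markov's inequality to $\phi'$ and the pair chosen for $\phi$.
This shows that the following event has probability at least $1/2$:
\begin{equation}\label{eq:ghost}
\text{some }(\mu,e)\text{ has }|Z_\phi(\mu,e)|>M\text{ and }|Z_{\phi'}(\mu,e)|\le M/3.
\end{equation}

Fix $\phi$ and $\phi'$.
The two exceptional sets are determined by the truth values of at most $B+8u\le9u$ affine inequalities in $(\mu,e)$.
The pair $(\mu,e)$ lies in a space of dimension at most $B+wQq\le k-1$, so these truth values form a class of VC-dimension at most $k$.
We have $k\le9u$ and $u\le wq^2$.
By the Sauer--Shelah lemma, at most $(13q)^k$ pairs of exceptional sets occur.

Now exchange $\phi(x)$ and $\phi'(x)$ with probability $1/2$, independently for each $x$.
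This preserves the joint distribution of $\phi$ and $\phi'$.
For one pair of exceptional sets, the sum $T$ of their sizes is unchanged, and the difference of their sizes becomes a sum of at most $T$ independent uniform signs.
The two inequalities in \eqref{eq:ghost} require $T>M$ and a difference of at least $T/2$.
By Hoeffding's inequality, this has probability at most $\exp(-M/8)$.

A union bound shows that \eqref{eq:ghost} has probability at most $(13q)^k\exp(-M/8)$.
This is less than $1/2$ for large $\alpha_2$, a contradiction.
\end{proof}

\end{document}
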